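\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\langle m\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{\bf A short proof of the risk bound for anisotropic functional deconvolution with unknown kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the upper bound of Benhaddou and Liu (2018) for wavelet thresholding in functional deconvolution with a noisy kernel. The kernel error is treated as one $L^2$ perturbation of the signal, so no distributional analysis of ratios of noisy coefficients is needed. The proof covers their estimator and their whole range of parameters, and it saves a logarithmic factor in the kernel noise level. We read the kernel noise profile by profile, as the definition of their estimator requires. If it is instead white noise in both variables, we show that the bound fails for every estimator, and that our proof restores it for kernels that are smooth across profiles.
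\end{abstract}

\section{Introduction}
Let $f$ be an unknown real function on $U=[0,1]^2$, periodic in its first argument. We study its recovery from
\begin{equation}\label{model}
y(t,u)=\int_0^1 f(x,u)g(t-x,u)\,dx+\eps z^{(1)}(t,u),\qquad
g^\delta(t,u)=g(t,u)+\delta z^{(2)}(t,u).
\end{equation}
The kernel $g$ is also unknown, the Gaussian noises $z^{(1)}$ and $z^{(2)}$ are independent, and $\eps,\delta\to0$ at unrelated speeds.

Wavelet methods for a known kernel go back to Donoho (1995). Johnstone, Kerkyacharian, Picard and Raimondo (2004) developed the periodic theory. Benhaddou, Pensky and Picard (2013) found the rates for \eqref{model} with $\delta=0$ over Besov balls of mixed smoothness.

Estimated kernels and operators were studied by Neumann (1997), Hoffmann and Reiss (2008), Delattre, Hoffmann, Picard and Vareschi (2012), and Johannes and Schwarz (2013). Model \eqref{model} is due to Benhaddou and Liu (2018), cited below as BL. Their main result, Theorem 2, bounds the risk of a hard-thresholding estimator. Its proof, the only one we know of, uses second moments, fourth moments and large deviations of each estimated coefficient, whose numerator and denominator are both random. It then splits the risk into nine terms and refers to Benhaddou et al.\ (2013) for one of the two noise regimes.

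Our purpose is to replace that analysis by one observation. Dividing by the wrong kernel changes the signal from $f$ to $f+b$, and \emph{this costs hard thresholding only a multiple of $\|b\|^2$}. The individual coefficients of $b$ need not stay below the thresholds, and $\EE\|b\|^2$ is computed in the Fourier domain. The remaining noise is exactly Gaussian given $g^\delta$. The risk then has three terms, and both noise regimes are handled together.

The ingredients have precedents. Lemma \ref{inverse} is a form of the truncation lemma of Neumann (1997). Our bound on $\EE\|b\|^2$ parallels the Sobolev bounds of Delattre et al.\ (2012) and Johannes and Schwarz (2013). Inequalities like Lemma \ref{hard} appear in Delyon and Juditsky (1996), and the stability of thresholding under $\ell^2$ perturbations is used by Cohen, Dahmen and DeVore (2001). Lemma \ref{besov} bounds the ideal risk of Donoho and Johnstone (1994). That bound underlies Theorem 2 of Benhaddou et al.\ (2013), and we prove it here by interpolation.

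One point of interpretation cannot be avoided. BL call $z^{(2)}$ a white noise on $U$. However, their estimator divides by the value of a Fourier coefficient of $g^\delta(\cdot,u)$ at each $u$, and their proof applies the standard normal tail bound to the noise in that value (their equations (9), (55) and (66)). A white noise on $U$ has no such values. We take this tail bound as the hypothesis on $z^{(2)}$ and allow any covariance. We do not prove the statement for literal white noise, because there it is false for every estimator (Proposition \ref{impossible}).

Section 2 defines the estimator and Section 3 states the rates. Section 4 discusses a fully observable version and the white noise reading. All proofs are in Section 5. The main result, Theorem \ref{upper}, uses only Lemmas \ref{inverse}--\ref{besov}.

\section{Estimation algorithm}
Write $f_m(u)=\int_0^1f(t,u)e^{-2\pi imt}dt$, and similarly for other functions. Then \eqref{model} reads
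\begin{equation}\label{fourier}
y_m(u)=g_m(u)f_m(u)+\eps z^{(1)}_m(u),\qquad g^\delta_m(u)=g_m(u)+\delta z^{(2)}_m(u).
\end{equation}
Put $\mm=\max\{|m|,1\}$, $\sigma=\max\{\eps,\delta\}$ and $L=\ln(1/\sigma)$.

\medskip\noindent
{\bf Assumption A.0.} The noise $z^{(1)}$ is Gaussian white noise on $U$. The $z^{(2)}_m(\cdot)$ are measurable processes, jointly independent of $z^{(1)}$, and
\[
\PP\big(|z^{(2)}_m(u)|\ge x\big)\le e^{-x^2/2}\qquad\text{for all $m$, $u$ and $x\ge0$.}
\]
The tail bound holds whenever each profile $z^{(2)}(\cdot,u)$ is a white noise in $t$, whatever the dependence between profiles. It implies $\EE\exp(|z_m^{(2)}(u)|^2/4)\le2$.

\medskip\noindent
{\bf Assumption A.1.} For some $\nu,C_1,C_2>0$ and all $m,u$,
\[
C_1\mm^{-2\nu}\le|g_m(u)|^2\le C_2\mm^{-2\nu}.
\]

Let $\psi_{j,k}$ and $\eta_{j',k'}$ be orthonormal periodized Meyer and Daubechies bases. Levels are nonnegative, and the lowest level of each basis holds its scaling functions. Level $j$ has between $2^j$ and $2^{j+1}$ elements. Let $\psi_{j,k,m}$ be the Fourier coefficients of $\psi_{j,k}$. The set $W_j=\{m:\psi_{j,k,m}\ne0\}$ does not depend on $k$, and
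\begin{equation}\label{meyer}
|W_j|\asymp2^j,\qquad \mm\asymp2^j\quad\text{for }m\in W_j
\end{equation}
(Johnstone et al.\ (2004), Section 3.1). For $\omega=(j,k;j',k')$, let $\beta_\omega$ be the coefficient of $f$ on $\psi_{j,k}(t)\eta_{j',k'}(u)$.

We now recall the estimator of BL. Fix $0<\rho<1/2$ and $\kappa\ge2/\rho$, and set $\tau=\kappa\delta\sqrt{\ln(1/\delta)}$. Define
\begin{equation}\label{bhat}
h_m(u)=\frac{\II(|g^\delta_m(u)|>\tau)}{g^\delta_m(u)},\qquad
\hat\beta_\omega=\sum_{m\in W_j}\overline{\psi_{j,k,m}}\int_0^1h_m(u)\,y_m(u)\,\eta_{j',k'}(u)\,du,
\end{equation}
with $0/0=0$. Given $z^{(2)}$, the noise part of $\hat\beta_\omega$ is a Wiener integral. Inside $W_j\times[0,1]$ consider
\[
\Omega_1=\{(m,u):|g_m^\delta(u)|>\tau\},\qquad
\Omega_2=\{(m,u):\delta|z^{(2)}_m(u)|<\rho\tau\},\qquad \Omega_0=\Omega_1\cap\Omega_2.
\]
With $A$ the radius of the Besov ball in Section 3, the thresholds and finest levels are given by
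\begin{gather}
S_j=\sum_{m\in W_j}\int_0^1|g^\delta_m(u)|^2\,\II\big((m,u)\in\Omega_0\big)\,du,\label{S}\\
\lambda_j=2^{j/2}S_j^{-1/2}\max\big\{\gamma_1\eps\sqrt{\ln(1/\eps)},\ \gamma_2\delta\sqrt{\ln(1/\delta)}\big\},\label{lambda}\\
J=\max\{j:S_j\ge4^j\sigma^2/A^2\},\qquad 2^{J'}\asymp\sigma^{-2}.\label{J}
\end{gather}
Finally, with $\Omega(J,J')=\{\omega:j<J,\ j'<J'\}$,
\begin{equation}\label{fhat}
\hat f(t,u)=\sum_{\omega\in\Omega(J,J')}\hat\beta_\omega\,\II(|\hat\beta_\omega|>\lambda_j)\,\psi_{j,k}(t)\eta_{j',k'}(u).
\end{equation}
We put $\lambda_j=\infty$ if $S_j=0$, and $J=0$ if the set in \eqref{J} is empty.

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the bases, the tuning constants, $C_1$, $C_2$ and the smoothness indices. They do not depend on $f,g,A,\eps,\delta$. Throughout, $\sigma\le\sigma_0$, where $\sigma_0\le1/e$ may depend on the same quantities and on $A$. In particular, both $\eps\sqrt{\ln(1/\eps)}$ and $\delta\sqrt{\ln(1/\delta)}$ are at most $\sigma\sqrt L$.

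\begin{lemma}\label{inverse}
Under A.0 and A.1, for all $m$, $u$ and $\alpha\in[0,1]$,
\[
|h_m(u)|^2\lesssim\mm^{2\nu}\big(1+|z_m^{(2)}(u)|^2/L\big),\qquad
\EE|g_m(u)h_m(u)-1|^2\lesssim\big(\tau\mm^\nu\big)^{2\alpha}.
\]
\end{lemma}

\begin{lemma}\label{levels}
Assume A.0 and A.1, and define $J_*$ by $2^{(2\nu+1)J_*}=A^2/\sigma^2$.
\begin{itemize}
\item[(i)] For every outcome, $J\le J_*+C_0$ and $\lambda_j\ge c_0\gamma_1\eps\sqrt L\,2^{j\nu}$ for all $j$. The constants $c_0,C_0>0$ depend only on $\nu$, $C_2$ and the Meyer basis.
\item[(ii)] There is an event $G$ with $\PP(G^c)\lesssim\sigma^2L$ on which $2^J\gtrsim2^{J_*}$ and $\lambda_j^2\lesssim\sigma^2L\,4^{j\nu}$ for all $j<J$.
\end{itemize}
\end{lemma}

\section{Minimax rates of convergence}
Put $p'=\min\{p,2\}$, $\mu=1/p'-1/2$, $s_i^*=s_i+1/2-1/p$ and $s_i'=s_i-\mu$. Let $\beta_{j,j'}$ be the vector of coefficients at levels $(j,j')$.

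\medskip\noindent
{\bf Assumption A.2.} We have $1\le p,q\le\infty$ and $\min\{s_1,s_2\}\ge\max\{1/p,1/2\}$, and $f$ lies in
\[
B^{s_1,s_2}_{p,q}(A)=\Big\{f\in L^2(U):\ \big\|\big(2^{js_1^*+j's_2^*}\|\beta_{j,j'}\|_p\big)_{j,j'}\big\|_{\ell^q}\le A\Big\}.
\]
Thus $s_1',s_2'\ge1/2$. By H\"older's inequality when $p>2$, and directly otherwise,
\begin{equation}\label{block}
\|\beta_{j,j'}\|_2\le\|\beta_{j,j'}\|_{p'}\lesssim A\,2^{-js_1'-j's_2'}.
\end{equation}
The exponents of BL are
\begin{equation}\label{d}
d=\begin{cases}
2s_2/(2s_2+1)&\text{if } s_1\ge(2\nu+1)s_2,\\
2s_1/(2s_1+2\nu+1)&\text{if }(2\nu+1)\mu<s_1<(2\nu+1)s_2,\\
s_1'/(s_1'+\nu)&\text{if } s_1\le(2\nu+1)\mu,
\end{cases}
\end{equation}
and $d_1=\II(s_1=(2\nu+1)\mu)+\II(s_1=(2\nu+1)s_2)$. They write $1/p-1/2$ for $\mu$, which gives the same values. Since $s_2>\mu$, the three cases are disjoint. The condition in the third case is equivalent to $s_1'/\nu\le2s_1/(2\nu+1)$, and also to $s_1'/\nu\le2\mu$, with equality holding simultaneously. Hence
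\begin{equation}\label{dmin}
d=\min\Big\{\frac{2s}{2s+1},\ \frac{s_1'}{s_1'+\nu}\Big\},\qquad\text{where } s=\min\Big\{s_2,\ \frac{s_1}{2\nu+1}\Big\}.
\end{equation}

The benchmark is the lower bound of Benhaddou et al.\ (2013). We include a brief proof.

\begin{theorem}\label{lower}
Under A.0--A.2, every estimator $\tilde f$ satisfies
\[
\sup_{f\in B^{s_1,s_2}_{p,q}(A)}\EE\|\tilde f-f\|^2\gtrsim A^2(\eps^2/A^2)^d.
\]
\end{theorem}

The upper bound needs two deterministic facts.

\begin{lemma}\label{hard}
For $x,\beta\in\mathbb C$ and $\lambda\in[0,\infty]$,
\[
\big|x\,\II(|x|>\lambda)-\beta\big|\le2\min\{|\beta|,\lambda\}+\big(2|x-\beta|-\lambda\big)_+.
\]
\end{lemma}

\begin{lemma}\label{besov}
Under A.2, for all $\chi>0$ and $n\ge1$,
\[
\sum_{\omega:\,j\le n}\min\{\beta_\omega^2,\ A^2\chi4^{j\nu}\}\lesssim A^2\chi^d\,n^{d_1}.
\]
\end{lemma}

\begin{theorem}\label{upper}
Assume A.0--A.2. There is a $\gamma_0$, depending only on $\nu,C_1,C_2$ and the Meyer basis, such that for any $\gamma_1\ge\gamma_0$ and $\gamma_2\ge0$ the estimator \eqref{fhat} satisfies, as $\eps,\delta\to0$,
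\begin{equation}\label{main}
\sup_{f\in B^{s_1,s_2}_{p,q}(A)}\EE\|\hat f-f\|^2\lesssim A^2\Big(\frac{\sigma^2\ln(1/\sigma)}{A^2}\Big)^d[\ln(1/\sigma)]^{d_1}.
\end{equation}
\end{theorem}

\begin{remark}\rm
Theorem 2 of BL gives, for large $\gamma_1$ and $\gamma_2$, the bound
\[
CA^2\max\Big\{\Big(\frac{\eps^2\ln(1/\eps)}{A^2}\Big)^d[\ln(1/\eps)]^{d_1},\ \Big(\frac{\delta^2\ln^2\delta}{A^2}\Big)^d[\ln(1/\delta)]^{d_1}\Big\}.
\]
Since $\sigma$ equals $\eps$ or $\delta$, \eqref{main} implies this bound, even with $\ln(1/\delta)$ in place of $\ln^2\delta$.
\end{remark}

\begin{remark}\rm
Theorems \ref{lower} and \ref{upper} match up to logarithms when $\delta=O(\eps)$. BL state the lower bound with $\sigma$ in place of $\eps$ and no such restriction. We do not claim that form, which fails for their definition of the minimax risk. That definition holds $g$ fixed, so it admits estimators that use $g$. By Theorem 2 of Benhaddou et al.\ (2013), one of these has risk $O(\eps^{2d}[\ln(1/\eps)]^{d+d_1})$ on the ball. This is $o(\delta^{2d})$ when $\eps=\delta^2$.
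\end{remark}

\section{Variants of the estimator and of the model}
The sum \eqref{S}, taken from BL, involves the unobservable set $\Omega_2$. It can be removed.

\begin{proposition}\label{observable}
Assume A.0--A.2. Replace $\Omega_0$ by $\Omega_1$ in \eqref{S}, and take the maximum in \eqref{J} over $j\le J'$. Then \eqref{main} holds if $\kappa$ and $\gamma_1$ are large enough. One may also replace $A$ by $1$ in \eqref{J}, at the price of a constant depending on $A$.
\end{proposition}

In the next two statements, $z^{(1)}$ and $z^{(2)}$ are independent white noises on $U$. Assumption A.1 lets the sign of $g(\cdot,u)$ oscillate arbitrarily fast in $u$, and white noise hides such oscillations. No rate is then attainable, even with a constant that depends on $g$.

\begin{proposition}\label{impossible}
In the white noise model, let $\nu>1/2$ and $\delta=\eps$, and let $0<r(\eps)\to0$. For every family of estimators $\tilde f_\eps$ based on $(y,g^\delta)$, there is a fixed kernel satisfying A.1 for which
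\[
\limsup_{\eps\to0}\ \frac1{r(\eps)}\sup_{f\in B^{s_1,s_2}_{p,q}(A)}\EE\|\tilde f_\eps-f\|^2=\infty.
\]
\end{proposition}

Regularity across profiles removes this obstacle. Suppose that the functions $\mm^\nu g_m(\cdot)$ are bounded in the H\"older space $C^{s_g}[0,1]$ uniformly in $m$, and that $\nu,C_1,s_g$ are known. Divide $[0,1]$ into $n_m=\lceil(\delta\mm^\nu)^{-2/(2s_g+1)}\rceil$ equal cells. Let $\tilde g_m$ be the orthogonal projection of $g_m^\delta$ onto the piecewise polynomials of degree at most $s_g$ on these cells.

\begin{proposition}\label{smooth}
In the white noise model, assume A.1, A.2 and this H\"older condition with $s_g\ge s_2$. Define $\hat f$ using $S_j=2^{j(1-2\nu)}$ and $h_m=\tilde g_m^{-1}\,\II(|\tilde g_m|\ge\frac12\sqrt{C_1}\mm^{-\nu})$. Then \eqref{main} holds for large $\gamma_1$, with a constant that also depends on the H\"older bound.
\end{proposition}

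\section{Proofs}
{\bf Proof of Lemma \ref{inverse}.}
Drop $m$ and $u$, and put $w=1+\delta|z^{(2)}|/\tau$. Then $|g^\delta-g|=(w-1)\tau$ and $w\le1+|z^{(2)}|/\sqrt L$. If $|g^\delta|\le\tau$, then $h=0$ and $|g|\le w\tau$. Otherwise $|gh-1|=(w-1)\tau|h|\le w-1$, and so $|h|\le w/|g|$. In both cases
\[
|h|\le w/|g|,\qquad |gh-1|\le w^2\min\{1,\tau/|g|\}\le w^2(\tau/|g|)^\alpha.
\]
Now use A.1 and $\EE w^4\lesssim1$. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{levels}.}
On $\Omega_0$ we have $|g_m^\delta-g_m|<|g_m^\delta|/2$, hence $\frac23|g_m|\le|g_m^\delta|\le2|g_m|$. Let $\pi_j$ be the fraction of $W_j\times[0,1]$ occupied by $\Omega_0$. By A.1 and \eqref{meyer},
\begin{equation}\label{Sj}
S_j\asymp\pi_j\,2^{j(1-2\nu)}=\pi_j\,2^{(2\nu+1)(J_*-j)}\,4^j\sigma^2/A^2.
\end{equation}
Since $\pi_j\le1$ and $\ln(1/\eps)\ge L$, this gives (i).

For $j\le J_*+C_0$ and $m\in W_j$ we have $|g_m(u)|\gtrsim(\sigma/A)^{2\nu/(2\nu+1)}$. For small $\sigma$, therefore, $|g_m(u)|\ge2\kappa\sigma\sqrt L\ge2\tau$. Thus $\Omega_2\subset\Omega_1$ at these levels, and A.0 gives $\EE(1-\pi_j)\le\delta^{\rho^2\kappa^2/2}\le\sigma^2$. Let $G$ be the event that $\pi_j\ge1/2$ at all these $O(L)$ levels. Markov's inequality gives $\PP(G^c)\lesssim\sigma^2L$, and \eqref{Sj} gives the rest of (ii). $\Box$

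\medskip\noindent
{\bf Proof of Theorem \ref{lower}.}
We use Assouad's method (Tsybakov (2009), Chapter 2). For a statistic $T$ and a vector $v$ in a Hilbert space, $\|T-v\|^2+\|T+v\|^2\ge2\|v\|^2$. Hence, for any two laws $\PP_\pm$,
\begin{equation}\label{two}
\tfrac12\EE_+\|T-v\|^2+\tfrac12\EE_-\|T+v\|^2\ge\|v\|^2\int\min(d\PP_+,d\PP_-).
\end{equation}
Give $n$ coefficients at levels $(j,j')$ the values $\pm\eps2^{j\nu}$ with independent fair signs, and set all others to zero. Changing one sign shifts $y/\eps$ by a function of norm $O(1)$ and does not affect $g^\delta$. So \eqref{two}, applied to each coefficient given the other signs, shows that the Bayes risk is $\gtrsim n\eps^24^{j\nu}$.

These functions lie in the ball if $n^{1/p}\eps2^{j(\nu+s_1^*)+j's_2^*}\le A$. In the three cases of \eqref{d}, take respectively $n=2^{j'}$ with $j$ lowest, $n=2^j$ with $j'$ lowest, and $n=1$ with $j'$ lowest. Make the free level as large as the constraint allows. In each case $n\eps^24^{j\nu}\asymp A^2(\eps^2/A^2)^d$. $\Box$

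\medskip\noindent
{\bf Proof of Lemma \ref{hard}.}
Put $\Delta=|x-\beta|$ and $R=(2\Delta-\lambda)_+$, so that $2\Delta\le\lambda+R$. If $|\beta|\ge\lambda$, the error is at most $\lambda+\Delta\le2\lambda+R$. If $|\beta|<\lambda$ and $|x|\le\lambda$, it equals $|\beta|$. If $|\beta|<\lambda<|x|$, it equals $\Delta$, and $2\Delta\le|x|+R\le|\beta|+\Delta+R$. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{besov}.}
By scaling, let $A=1$. Let $T_{j,j'}$ be the part of the sum at levels $(j,j')$. For $\theta\in(0,1)$ and $r=2(1-\theta)$, bounding a minimum by a geometric mean gives
\begin{equation}\label{T}
T_{j,j'}\le(\chi4^{j\nu})^\theta\,\|\beta_{j,j'}\|_r^r.
\end{equation}
We shall take $\theta=d\pm c$ for a small fixed $c>0$. Note that the sum of $\min\{x^c,x^{-c}\}$ over a geometric progression of values $x$ is bounded in terms of $c$ and the ratio alone.

In the first two cases of \eqref{d} we have $s>\mu$ and $d=2s/(2s+1)$, so $2(1-d)<p'$. For $r\le p'$, H\"older's inequality and \eqref{block} give $\|\beta_{j,j'}\|_r^r\lesssim2^{\theta(j+j')-r(js_1+j's_2)}$. Then \eqref{T} becomes
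\[
T_{j,j'}\lesssim\chi^d\,x^{\theta-d}\,2^{-r(a_1j+a_2j')},\qquad x=\chi\,2^{(2s+1)((2\nu+1)j+j')},
\]
where $a_1=s_1-(2\nu+1)s$ and $a_2=s_2-s$. Both $a_i$ are nonnegative and at least one is zero. Use the better of $\theta=d\pm c$, and sum first over an index whose $a_i$ is zero. This costs a constant. The remaining sum is geometric unless $a_1=a_2=0$. In that event $d_1=1$, and summing first over $j'$ and then over $j\le n$ costs $O(n)$.

In the third case $2(1-d)\ge p'$, with equality exactly when $d_1=1$. For $r\ge p'$ we have $\|\beta_{j,j'}\|_r\le\|\beta_{j,j'}\|_{p'}$, so \eqref{T} becomes
\[
T_{j,j'}\lesssim\chi^d\,x^{\theta-d}\,2^{-rj's_2'},\qquad x=\chi\,4^{j(s_1'+\nu)}.
\]
If $d_1=0$, use the better of $\theta=d\pm c$ and sum. If $d_1=1$, take $\theta=d$, and the sum over $j$ costs $O(n)$. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{upper}.}
Put $\chi=\sigma^2L/A^2$. Let $b\in L^2(U)$ have Fourier coefficients $b_m=(g_mh_m-1)f_m$ and wavelet coefficients $b_\omega$. By \eqref{fourier} and \eqref{bhat},
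\[
\hat\beta_\omega=\beta_\omega+b_\omega+\xi_\omega,\qquad
\xi_\omega=\eps\sum_{m\in W_j}\overline{\psi_{j,k,m}}\int_0^1h_m(u)\eta_{j',k'}(u)z^{(1)}_m(u)\,du.
\]
We have $(2|b_\omega+\xi_\omega|-\lambda_j)_+\le2|b_\omega|+(2|\xi_\omega|-\lambda_j)_+$. So Lemma \ref{hard} and Parseval's identity give
\begin{equation}\label{three}
\|\hat f-f\|^2\le12\,\big(\|b\|^2+N+D\big),
\end{equation}
where
\[
N=\sum_{\omega\in\Omega(J,J')}(2|\xi_\omega|-\lambda_j)_+^2,\qquad
D=\sum_{\omega\in\Omega(J,J')}\min\{\beta_\omega^2,\lambda_j^2\}+\sum_{\omega\notin\Omega(J,J')}\beta_\omega^2.
\]

\noindent\underline{The kernel error.}
By \eqref{dmin} there is an $\alpha\in(d,1)$ with $\nu\alpha<s_1'$. Apply Lemma \ref{inverse}, and then the triangle inequality over the blocks $(j,j')$ together with \eqref{meyer} and \eqref{block}:
\[
\EE\|b\|^2\lesssim\tau^{2\alpha}\sum_m\mm^{2\nu\alpha}\int_0^1|f_m(u)|^2du
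\lesssim\tau^{2\alpha}\Big(\sum_{j,j'}2^{j\nu\alpha}\|\beta_{j,j'}\|_2\Big)^2\lesssim A^2(\sigma^2L)^\alpha.
\]

\noindent\underline{The Gaussian noise.}
Given $z^{(2)}$, the variable $\xi_\omega$ is a centered Gaussian element of $\mathbb C$ with second moment
\[
v=\eps^2\sum_m\int_0^1|h_m(u)|^2\,|\psi_{j,k,m}|^2\eta_{j',k'}^2(u)\,du.
\]
The weights $|\psi_{j,k,m}|^2\eta_{j',k'}^2(u)\,du$ have total mass one. Let $Z$ be the average of $|z_m^{(2)}(u)|^2$ with these weights. Let $X=|\xi_\omega|^2/v$, with $0/0=0$. Given $z^{(2)}$, the variable $X$ is zero or a convex combination of two squared standard normals. Jensen's inequality gives $\EE e^{X/4}\le2$ and $\EE e^{Z/4}\le2$. With $Y=\max\{X,Z\}$, Lemma \ref{inverse} now yields
\begin{equation}\label{xi}
|\xi_\omega|^2\le C_3\,\eps^24^{j\nu}\,Y(1+Y/L),\qquad \EE e^{Y/4}\le4,
\end{equation}
where $C_3$ depends only on $\nu$, $C_1$ and the Meyer basis.

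Define $\gamma_0$ by $c_0^2\gamma_0^2=4\cdot32\cdot33\,C_3$. By Lemma \ref{levels}(i), $2|\xi_\omega|\le\lambda_j$ when $Y\le32L$. When $Y>32L$ we have $Y(1+Y/L)\lesssim e^{Y/8}\le\sigma^4e^{Y/4}$. Hence $\EE(2|\xi_\omega|-\lambda_j)_+^2\lesssim\sigma^64^{j\nu}$. Since $J\le J_*+C_0$ for every outcome,
\[
\EE N\lesssim\sigma^6\,2^{(2\nu+1)J_*}\,2^{J'}\lesssim A^2\sigma^2.
\]

\noindent\underline{The approximation error.}
We always have $D\le\|f\|^2\lesssim A^2$, so $\EE[D\,\II(G^c)]\lesssim A^2\sigma^2L$. On $G$, Lemmas \ref{levels} and \ref{besov}, with $n\asymp L$, bound the first sum in $D$ by a multiple of $A^2\chi^dL^{d_1}$. By \eqref{block}, the second sum is on $G$ at most a multiple of
\[
A^2\big(4^{-J_*s_1'}+4^{-J's_2'}\big)\lesssim A^2\big((\sigma^2/A^2)^{2s_1'/(2\nu+1)}+\sigma^2\big)\le A^2(\chi^d+\sigma^2).
\]
Here we used $s_1',s_2'\ge1/2$, which gives in particular $2s_1'/(2\nu+1)\ge s_1'/(s_1'+\nu)\ge d$.

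Since $d<\alpha<1$, we have $\sigma^2\le\sigma^2L\le(\sigma^2L)^\alpha\le\chi^d$ for small $\sigma$. Inserting the three bounds in \eqref{three} proves \eqref{main}. $\Box$

\medskip\noindent
{\bf Proof of Proposition \ref{observable}.}
Take $\rho=1/4$, and call the new sums $\tilde S_j$. Then $\tilde S_j\ge S_j$, and the Cauchy--Schwarz inequality and A.0 give $\EE(\tilde S_j-S_j)\lesssim2^j\sigma^{\kappa^2/64}$. Let $H$ be the event that $\tilde S_j\le S_j+2^{j(1-2\nu)}$ for all $j\le J'$. By Markov's inequality, $\PP(H^c)\lesssim\sigma^{\kappa^2/64-4\nu}$.

By \eqref{Sj}, Lemma \ref{levels}(i) holds on $H$ with new constants. Part (ii) holds on $G\cap H$, with $G$ defined from the new $C_0$. So the bounds above apply to $\|b\|^2$, $N\II(H)$ and $D\II(H)$. Moreover, $D\lesssim A^2$ and $N\le4\sum_{\omega\in\Omega(J',J')}|\xi_\omega|^2$ always, so $(\EE N^2)^{1/2}\lesssim\sigma^{-4\nu-2}$ by \eqref{xi}. Therefore
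\[
\EE[(N+D)\II(H^c)]\lesssim(A^2+\sigma^{-4\nu-2})\,\sigma^{\kappa^2/128-2\nu},
\]
which is $O(\sigma^2)$ for $\kappa^2\ge128(6\nu+4)$. Finally, replacing $A$ by $1$ in \eqref{J} only shifts $J_*$ by a constant depending on $A$. $\Box$

\medskip\noindent
{\bf Proof of Proposition \ref{impossible}.}
Let $g^0\in L^2[0,1]$ have Fourier coefficients $\sqrt{C_1}\mm^{-\nu}$. The measurable functions $\zeta:[0,1]\to\{-1,1\}$ form a complete metric space under the $L^2$ distance, and each kernel $\zeta(u)g^0(t)$ satisfies A.1. Let $R_\eps(\zeta)$ be the maximal risk of $\tilde f_\eps$ over the ball for this kernel.

The data $(y,g^\delta)/\eps$ have mean $\zeta F$, where $F=(f*g^0,g^0)/\eps\in L^2(U;\mathbb R^2)$. For fixed $f$ and $\eps$, their law is thus continuous in $\zeta$ in total variation. Truncating the loss shows that $R_\eps$ is a supremum of continuous functions, so it is lower semicontinuous.

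If the claim fails, the closed sets $\{\zeta:R_\eps(\zeta)\le nr(\eps)\text{ for all }\eps\le1/n\}$, $n\ge1$, cover the space. By Baire's theorem, the set for some $n$ contains a ball. It then contains every $\zeta$ that agrees with the center $\zeta_0$ outside a short interval $I$. Let $f$ be a small nonzero multiple of some $\psi_{j,k}\eta_{j',k'}$ supported in $[0,1]\times I$, so that $\pm f$ lie in the Besov ball. Fix $\eps\le1/n$ with $nr(\eps)<\|f\|^2$.

We now use Ingster's second moment method (Ingster and Suslina (2003)). Cut $I$ into $M$ equal cells, give $\zeta$ independent fair signs on them, and keep $\zeta=\zeta_0$ elsewhere. Let $\PP_\pm$ be the resulting mixture laws for $\pm f$. Let $F_l$ be the restriction of $F$ to the $l$th strip. On $[0,1]\times I$, the density of $\PP_+$ with respect to pure noise $z$ is $\prod_le^{-\|F_l\|^2/2}\cosh\langle F_l,z\rangle$. Its second moment is
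\[
\prod_l\cosh\big(\|F_l\|^2\big)\le\exp\Big(\tfrac12\|F\|^2\max_l\|F_l\|^2\Big)\longrightarrow1\qquad(M\to\infty).
\]
So on $[0,1]\times I$ the law $\PP_+$ tends to pure noise in total variation, and likewise $\PP_-$. The remaining data are independent of these and have the same law under $\PP_+$ and $\PP_-$. Hence $\int\min(d\PP_+,d\PP_-)\to1$, and \eqref{two} gives $nr(\eps)\ge\|f\|^2$, a contradiction. $\Box$

\medskip\noindent
{\bf Proof of Proposition \ref{smooth}.}
The truncation and A.1 give
\[
|h_m|\lesssim\mm^\nu,\qquad |g_mh_m-1|\lesssim\min\{1,\ \mm^\nu|\tilde g_m-g_m|\}.
\]
The projection reproduces Taylor polynomials, and its integral kernel is $O(n_m)$ on each cell. Hence $\tilde g_m(u)$ has bias $O(\mm^{-\nu}n_m^{-s_g})$ and variance $O(\delta^2n_m)$. With $x=\delta^2\mm^{2\nu}$, it follows that
\[
\EE|g_m(u)h_m(u)-1|^2\lesssim\min\{1,\ x^{2s_g/(2s_g+1)}\}\le x^d,
\]
where the last step uses \eqref{dmin} and $s_g\ge s_2$.

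Now follow the proof of Theorem \ref{upper}. Since $\nu d<s_1'$, the kernel error satisfies $\EE\|b\|^2\lesssim A^2\delta^{2d}$, which is at most $A^2\chi^d$ once $L\ge A^2$. The conclusions of Lemma \ref{levels} hold for every outcome, and \eqref{xi} holds with $Y=X$. The bounds on $N$ and $D$ are therefore unchanged. $\Box$

\end{document}
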